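# A sharp smoothness threshold for predictions which comply with Demographic Parity and avoid Disparate Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a feature vector $X\in\mathbb R^p$, $p\ge2$, which has a density, a sensitive attribute $S$ with finitely many values, and a real target $Y$. A prediction $f(X)$, which does not read $S$, achieves Demographic Parity when it is independent of $S$. Chzhen and Schreuder (2020) built such a prediction, in general discontinuous, and noticed that a non-constant affine one may not exist. We show that exact fairness breaks down at precisely $p$ derivatives.

For every $\alpha<p$, deterministic predictions of Hölder smoothness $\alpha$ achieve Demographic Parity exactly, with risk arbitrarily close to that of the best measurable fair prediction. The same holds when Equal Group-Wise Risks are also required. At $\alpha=p$, for generic continuous group densities on a ball, only constants are fair. For densities of Sobolev smoothness $r$, the threshold in the Sobolev scale is
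$$\max\Big\{p,\ r+\frac{p+1}{2}\Big\}.$$

## 1 Introduction

Regression under Demographic Parity is well understood when the prediction may use the sensitive attribute: the solution is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Chzhen and Schreuder (2020) asked what remains possible when this use is forbidden. For two groups they constructed a non-constant prediction which achieves Demographic Parity and equalizes the group-wise risks. Divol and Gaucher (2024) then characterized the risk-optimal prediction under Demographic Parity for two groups. Algorithms and relaxations were developed by Chzhen, Hebiri and Taturyan (2024) and Generali Lince et al. (2026).

This theory concerns arbitrary measurable or randomized predictions, and there are two reasons to want more. First, the rule of Chzhen and Schreuder guesses the group and can jump where the guess changes. It then violates the Lipschitz requirement of individual fairness (Dwork et al., 2012), whose tension with Demographic Parity was studied by Xu and Strohmer (2024) when the attribute is available. Second, predictions are in practice chosen from classes of regular functions. Chzhen and Schreuder warned, with a Gaussian example, that such a class may contain no fair prediction except constants.

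We determine how much regularity is compatible with exact fairness, for any number of groups. The contributions are the following.

- Every smoothness below the dimension of the features can be imposed without increasing the optimal risk. Neither the densities nor the regression function need any regularity.
- Smoothness equal to the dimension generically leaves only constants.
- Sobolev regularity of the densities moves the threshold once it exceeds $(p-1)/2$, and we find the exact value.

Measurable statistics with the same law under finitely many distributions come from Lyapunov's convexity theorem (Dvoretzky et al., 1951); see Zhang et al. (2024) for recent developments. Lazarev and Lieb (2013) showed that finitely many integral constraints can be met with a $C^\infty$ phase function. Demographic Parity imposes a constraint at each of the continuum of levels of $f$, and this is what produces a finite threshold. We know of no earlier result which identifies it.

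**Organization.** Section 2 formulates the question and Section 3 states the answer. Section 4 discusses its meaning and limits, and Section 5 concludes. The longer proofs are in Section 6.

**Notation.** We write $f\sharp\nu$ for the image of a scalar or vector measure $\nu$, and $|\cdot|$ for the Euclidean norm, the volume of a set, or the variation of a measure. The open unit ball is $\mathbb B$. For $\alpha=k+\beta$, with $k\ge0$ an integer and $\beta\in(0,1]$, the class $\mathrm{Lip}_\alpha$ consists of functions on $\mathbb R^p$ whose derivatives of order at most $k$ are bounded and whose derivatives of order $k$ are $\beta$-Hölder. Thus $\mathrm{Lip}_1$ is the class of bounded Lipschitz functions, and every $C^p$ function agrees on $\mathbb B$ with a member of $\mathrm{Lip}_p$. The $L^2$ Sobolev spaces are denoted by $H^r$.

## 2 Setup and general goal

Let $S$ take each value in $\{1,\dots,K\}$, $K\ge2$, with positive probability, and assume $\mathbb EY^2<\infty$. Denote by $\mu$ the law of $X$ and by $\mu_s$ its law given $S=s$. With $f^*(x)=\mathbb E[Y\mid X=x]$, set
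$$\mathcal R_s(f)=\int(f^*-f)^2\,d\mu_s,\qquad \mathcal R(f)=\int(f^*-f)^2\,d\mu .$$
A prediction is a Borel function $f:\mathbb R^p\to\mathbb R$. Since $S$ is not among its arguments, it avoids Disparate Treatment.

**Definition 2.1.** A prediction achieves *Demographic Parity* (DP) if $f\sharp\mu_1=\dots=f\sharp\mu_K$. It achieves *Equality of Group-Wise Risks* (EGWR) if $\mathcal R_1(f)=\dots=\mathcal R_K(f)$.

Three examples show why regularity is not automatic.

**Example 2.2 (Removing a jump).** Let $\mu_1,\mu_2$ be uniform on $[0,1]$ and $[1,2]$, and let $f^*(x)=x$. The rule of Chzhen and Schreuder equals $x+\frac12$ on the first interval and $x-\frac12$ on the second. If we interpolate linearly over $[1-\varepsilon,1+\varepsilon]$, only the first group receives values below $\frac12+\varepsilon$, and DP is lost.

**Example 2.3 (Thin features).** Let $\mu_1$ be uniform on $[0,1]$ and let $\mu_2$ be carried by a Lebesgue-null set $N$. If $f$ is Lipschitz, then $f(N)$ is null. DP forces $f(x)\in f(N)$ for almost every $x\in[0,1]$. By the area formula $f'=0$ almost everywhere on $[0,1]$, so $f$ is constant there.

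**Example 2.4 (Gaussian features; Chzhen and Schreuder, 2020).** If $\mu_1=\mathcal N(m_1,I)$ and $\mu_2=\mathcal N(m_2,2I)$, a non-constant affine prediction has different variances in the two groups.

We ask a class to contain much more than one non-constant fair prediction.

**Definition 2.5.** A class $\mathcal F$ is *lossless* if, for every $f_0\in L^2(\mu)$ achieving DP and every $\varepsilon>0$, there is $f\in\mathcal F$ such that

1. $f$ achieves DP;
2. $\|f-f_0\|_{L^2(\mu)}\le\varepsilon$;
3. $\mathcal R_s(f)-\mathcal R_s(f_0)$ does not depend on $s$.

By the third property, $f$ achieves EGWR whenever $f_0$ does. Restricting to a lossless class therefore changes neither the infimum of the risk under DP nor its infimum under DP and EGWR together.

> **Main question.** Which smoothness classes are lossless, and at which smoothness do non-constant fair predictions cease to exist?

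## 3 Description of the threshold

**Balanced sets.** The functions $d\mu_s/d\mu-1$ are bounded. Let $\Delta:\mathbb R^p\to\mathbb R^D$ be a bounded function whose coordinates form an orthonormal basis of their span in $L^2(\mu)$. Then
$$\int\Delta\,d\mu=0,\qquad\int\Delta\Delta^\top d\mu=I .$$
If $D=0$ the groups have the same law and the positive results below are trivial, so in their proofs we assume $D\ge1$. Call a set $A$ *balanced* if $\int_A\Delta\,d\mu=0$. Define a continuous linear map on $L^2(\mu)$ by
$$\Gamma(f)=\int f f^*\Delta\,d\mu .$$

**Lemma 3.1.** *A prediction $f$ achieves DP if and only if $f\sharp(\Delta\mu)=0$. If $f,f_0\in L^2(\mu)$ both achieve DP, property 3 of Definition 2.5 is equivalent to $\Gamma(f)=\Gamma(f_0)$.*

*Proof.* For integrable $g$, the numbers $\int g\,d\mu_s$ are all equal if and only if $\int g\Delta\,d\mu=0$. Indicators of the sets $f^{-1}(A)$ give the first claim. For the second, take $g=(f^*-f)^2-(f^*-f_0)^2$ and note that DP gives $\int f^2\Delta\,d\mu=\int f_0^2\Delta\,d\mu=0$. ∎

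For two groups, the first claim is the Jordan decomposition criterion of Chzhen and Schreuder.

**Below the threshold.** The first result assumes only that the features are sufficiently spread out.

**Theorem 3.2.**

1. *If $\mu$ is non-atomic, the bounded continuous functions form a lossless class.*
2. *If $\mu$ vanishes on Borel sets of Hausdorff dimension less than $d$, then $\mathrm{Lip}_\alpha$ is lossless for every $0<\alpha<d$.*
3. *If $\mu$ has a density, then $\mathrm{Lip}_\alpha$ is lossless for every $0<\alpha<p$, and also for $\alpha=p=1$.*

The construction keeps the form used by Chzhen and Schreuder: a quantile function composed with a rank. The ranks, however, are defined on Cantor sets which carry most of the mass and on which the prediction is flat, as in the example of Whitney (1935). Interpolating across the gaps creates a small disparity. The quantile functions must cancel this disparity, but changing them changes the interpolation. A fixed point theorem resolves the circularity.

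**Regular densities.** A different construction takes advantage of smooth densities.

**Theorem 3.3.** *Let $p\ge2$ and $r\ge0$. If all the $\mu_s$ have densities in $H^r_{\rm loc}$, then $H^{r+(p+1)/2}_{\rm loc}$ is lossless. If the densities are $C^\infty$, then $C^\infty$ is lossless, for every $p\ge1$.*

Here the sublevel sets are finite unions of balls. As a function of the radius, the mass of a ball gains one derivative from integration. For almost every center, it gains $(p-1)/2$ more from averaging over spheres. In particular, in Example 2.4, infinitely differentiable predictions achieve DP with nearly optimal risk.

**Above the threshold.** Neither result can be improved.

**Theorem 3.4.** *Let $p\ge2$.*

1. *Consider the complete metric space of $K$-tuples of continuous densities on $\mathbb R^p$ vanishing outside $\mathbb B$, with the uniform distance. For a dense $G_\delta$ set of tuples, every $f\in\mathrm{Lip}_p$ which achieves DP is constant on $\mathbb B$.*
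2. *For each $r\ge0$ there are group densities in $H^r(\mathbb R^p)$, positive on $\mathbb B$ and zero elsewhere, with the following property. If $\alpha>\max\{p,r+(p+1)/2\}$, every continuous $f\in H^\alpha_{\rm loc}$ which achieves DP is constant on $\mathbb B$.*

Since $\mathrm{Lip}_{\alpha'}\subset H^\alpha_{\rm loc}$ for $\alpha<\alpha'$, the three theorems give the Sobolev threshold announced in the abstract. They also show that the generic cost of smoothness is all or nothing.

**Corollary 3.5.** *For the generic tuples of Theorem 3.4 and every $f^*\in L^2(\mu)$,*
$$\inf_{f\in\mathrm{Lip}_\alpha,\ \mathrm{DP}}\mathcal R(f)=\begin{cases}\displaystyle\inf_{f\text{ measurable},\ \mathrm{DP}}\mathcal R(f)&\text{if }\alpha<p,\\[3mm] \operatorname{Var}f^*(X)&\text{if }\alpha\ge p.\end{cases}$$
*The first value is strictly smaller unless $f^*(X)$ is almost surely a linear combination of the probabilities $\mathbb P(S=s\mid X)$.*

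*Proof.* The formula follows from Theorems 3.2 and 3.4. The conditional probabilities span the same space as $1$ and the coordinates of $\Delta$. If $f^*$ is outside this space, the Hahn–Banach theorem gives a function $g$, with $|g|\le\frac12$, orthogonal to $1$ and $\Delta$ but not to $f^*$. Lyapunov's theorem ((F1) in Section 6) gives a set $A$ such that $\mathbf 1_A$ and $\frac12+g$ have the same integrals against $1$, $\Delta$ and $f^*$. Then $\mathbf 1_A$ achieves DP and is correlated with $f^*$. Some affine function of $\mathbf 1_A$ therefore beats every constant. ∎

## 4 Discussion and open questions

Whenever the features have a density, a Lipschitz requirement can be added to DP, EGWR and the absence of Disparate Treatment without changing the optimal risk. No randomization is needed. The jumps of existing fair rules are thus removable.

The approximation also extends to fair representations $f_0:\mathbb R^p\to\mathbb R^q$. One rounds $f_0$ to finitely many values, approximates a scalar label of these values by a smooth fair prediction, and composes with a smooth curve through them.

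Theorem 3.4 shows that the warning of Chzhen and Schreuder about restricted classes reaches far beyond affine functions. For generic continuous densities on a ball it applies simultaneously to polynomials, smooth kernel expansions, and networks of any size with smooth activations. The obstruction is Sard's theorem. With $p$ derivatives, a non-constant prediction has an interval of regular values, and on this interval it cannot hide a small bump in the density of one group.

The results have three limitations. They concern exact parity at the population level. They give no bound on the norm of $f$ in terms of $\varepsilon$. Finally, our predictions are close to the ones they approximate, so they inherit their reliance on guessing the group.

Two questions seem natural. At what rate does the excess risk decrease with the allowed Lipschitz constant? And what is the threshold when the densities and the predictions are both measured in the Hölder scale, with positive smoothness for the densities?

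## 5 Conclusion

Exact Demographic Parity without Disparate Treatment is compatible with every smoothness below the dimension of the features. The optimal risk is unchanged, and equality of group-wise risks can be preserved. At smoothness equal to the dimension, only constants generically remain. Densities with $r$ Sobolev derivatives place the threshold at $\max\{p,r+(p+1)/2\}$.

## 6 Omitted proofs

We use the following known results.

**(F1)** (Dvoretzky et al., 1951.) Let $\mu$ be non-atomic, let $g\in L^1(\mu;\mathbb R^m)$, and let $\varphi_0,\dots,\varphi_n\ge0$ be measurable with sum one. There is a measurable partition $(S_k)$ with $\int_{S_k}g\,d\mu=\int\varphi_kg\,d\mu$ for all $k$.

**(F2)** (Whitney extension; Stein, 1970, Chapter VI, §2.) For compact $C\subset\mathbb R^p$, there is a linear operator $\mathcal E$ extending continuous functions on $C$ to continuous functions on $\mathbb R^p$. It preserves the range $[0,1]$ and does not increase the uniform norm. If $|u(x)-u(x')|\le L|x-x'|^\alpha$ on $C$, with any $\alpha>0$, then $\mathcal Eu\in\mathrm{Lip}_\alpha$. This is the extension of the jet $(u,0,\dots,0)$.

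**(F3)** (Fan, 1952; Glicksberg, 1952.) A correspondence from a non-empty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

**(F4)** (Stein, 1976; Bourgain, 1986.) Let $M_Rw(c)$ be the average of $w$ over the sphere with center $c$ and radius $R$. If $p\ge2$ and $w\in L^q_{\rm loc}$ with $q>p/(p-1)$, then $M_Rw(c)\to w(c)$ as $R\to0$, for almost every $c$.

**(F5)** For $\sigma>n/2$, multiplication by an element of $H^\sigma(\mathbb R^n)$ is bounded on $H^{\sigma'}$ for $0\le\sigma'\le\sigma$, and smooth functions of $H^\sigma_{\rm loc}$ functions belong to $H^\sigma_{\rm loc}$. If a $C^1$ diffeomorphism between intervals belongs to $H^\sigma_{\rm loc}$ with $\sigma>3/2$, then so does its inverse, and composition with it preserves $H^{\sigma'}_{\rm loc}$ for $0\le\sigma'\le\sigma$ (Inci et al., 2013, and interpolation).

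**(F6)** (Sard's theorem in the form of Bourgain et al., 2015; see also Bates, 1993.) If $p\ge2$ and $f\in C^1(\mathbb R^p)$ has locally integrable weak derivatives of order $p$, its critical values form a Lebesgue-null set.

### Reduction to labels

A *label* is a function $\ell=\sum_ky_k\mathbf 1_{E_k}$, where $(E_k)$ is a finite partition into balanced sets and the $y_k\in(0,1)$ are distinct.

**Lemma 6.1.** *Let $\mu$ be non-atomic and let $\mathcal F$ be stable under $f\mapsto h\circ f$ for $h\in C^\infty(\mathbb R)$. Suppose that every label is a limit in $\mu$-probability of $[0,1]$-valued members of $\mathcal F$ achieving DP. Then $\mathcal F$ is lossless.*

*Proof.* Post-composition preserves DP. By rounding, finitely valued DP predictions are dense in $L^2(\mu)$ among the square-integrable DP predictions. Hence the finite-dimensional space
$$W=\operatorname{span}\{\Gamma(f):f\in L^2(\mu)\text{ achieves DP}\}$$
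has a basis $\Gamma(\mathbf 1_{A_1}),\dots,\Gamma(\mathbf 1_{A_n})$ with balanced sets $A_k$. The case $n=0$ is allowed.

Fix $f_0\in L^2(\mu)$ achieving DP and a small $\eta>0$. Take a finitely valued DP prediction $g$ with $\|g-f_0\|_{L^2}\le\eta$. Apply (F1), with constant weights $1-n\eta,\eta,\dots,\eta$, to the functions $\mathbf 1_E\,(1,\Delta,f^*\Delta)$, where $E$ ranges over the level sets of $g$ and the sets $A_k$. We obtain a partition $S_0,\dots,S_n$.

The sets $A_k'=A_k\cap S_k$ are disjoint and balanced, have mass at most $\eta$, and satisfy $\Gamma(\mathbf 1_{A_k'})=\eta\,\Gamma(\mathbf 1_{A_k})$. The vector
$$\Gamma(f_0)-\Gamma(g\mathbf 1_{S_0})=\Gamma(f_0)-(1-n\eta)\Gamma(g)$$
belongs to $W$ and is $O(\eta)$. There are therefore coefficients $a_k=O(1)$ such that
$$f_1=g\mathbf 1_{S_0}+\sum_{k=1}^na_k\mathbf 1_{A_k'}$$
satisfies $\Gamma(f_1)=\Gamma(f_0)$ and $\|f_1-f_0\|_{L^2}=O(\sqrt\eta)$.

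The level sets of $g$ inside $S_0$, the sets $A_k'$, and the remaining set form a balanced partition. Let $\ell$ be a label of this partition, and let $\ell_m\in\mathcal F$ be the approximations given by the hypothesis. Choose smooth $h_0,\dots,h_n$ with $h_0\circ\ell=f_1$ and $h_k\circ\ell=\mathbf 1_{A_k'}$ for $k\ge1$. Then $h_k\circ\ell_m\to h_k\circ\ell$ in $L^2(\mu)$.

All the vectors $\Gamma(h_k\circ\ell_m)$ lie in $W$. For $k\ge1$ they converge to a basis of $W$, and for $k=0$ they converge to $\Gamma(f_0)$. For large $m$ we can thus find $t_{k,m}\to0$ such that
$$f^{(m)}=\Big(h_0+\sum_{k=1}^nt_{k,m}h_k\Big)\circ\ell_m$$
satisfies $\Gamma(f^{(m)})=\Gamma(f_0)$. This function belongs to $\mathcal F$, achieves DP, and tends to $f_1$ in $L^2(\mu)$. Lemma 3.1 concludes. ∎

### Proof of Theorem 3.2

Call a compact set $C$ of positive mass *ranked* if there is a continuous $T:C\to[0,1]$ with
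$$T\sharp(\mu|_C)=\mu(C)\,\mathrm{Leb},$$
where $\mathrm{Leb}$ is the uniform law on $[0,1]$. In parts 2 and 3 we also require $|T(x)-T(x')|\le L|x-x'|^\alpha$ on $C$, for some $L$.

**Lemma 6.2.** *Under the hypothesis of each part of the theorem, every Borel set contains a finite disjoint union of ranked sets which leaves out arbitrarily little of its mass.*

*Proof.* Consider part 2 and fix $\beta\in(\alpha,d)$. The set on which $\limsup_{R\to0}R^{-\beta}\mu(B(x,R))=\infty$ has Hausdorff dimension at most $\beta$ (Mattila, 1995, Theorem 6.9). It is therefore $\mu$-null.

Shift the dyadic grid by a uniform random vector in $[0,1]^p$. Let $Z_n$ be the union of the boundaries of the cubes of side $2^{-n}$. For fixed $x$, the probability that $\operatorname{dist}(x,Z_n)\le2^{-n\beta/\alpha}$ is at most $2p\,2^{-n(\beta/\alpha-1)}$, which is summable. By the Borel–Cantelli lemma and Fubini's theorem, we can fix a shift such that $\mu$-almost every $x$ satisfies, for some finite $c$,
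$$\mu(B(x,R))\le cR^\beta\quad(R>0),\qquad\operatorname{dist}(x,Z_n)\ge c^{-1}2^{-n\beta/\alpha}\quad(n\ge0).\tag{1}$$
By inner regularity, it suffices to rank a compact set $C$ of positive mass which lies in one unit cube of the grid and on which (1) holds with a single $c$.

Number the children of each cube from $0$ to $2^p-1$. Let $d_n(x)$ be the number of the generation-$n$ cube containing $x$, and set
$$\theta(x)=\sum_{n\ge1}\frac{d_n(x)}{(2^p+1)^n},\qquad T(x)=\frac{\mu\{x'\in C:\theta(x')\le\theta(x)\}}{\mu(C)} .$$
On $C$, the map $\theta$ is continuous and injective. Its law is thus non-atomic, so $T$ is continuous and uniformly distributed.

Each dyadic cube is an interval for the order defined by $\theta$. Given $x\ne x'$ in $C$, let $n$ be the last generation at which they share a cube. By (1),
$$|T(x)-T(x')|\le\frac{c(\sqrt p\,2^{-n})^\beta}{\mu(C)},\qquad|x-x'|\ge c^{-1}2^{-(n+1)\beta/\alpha}.$$
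These inequalities give the required bound.

For part 1, use the same $T$ on compact sets avoiding the boundaries of a grid whose boundaries are all $\mu$-null. Part 3 with $\alpha<p$ is part 2 with $d=p$. For $\alpha=p=1$, take compact sets on which the density is bounded, and let $T$ be the distribution function of $\mu(\cdot\mid C)$. ∎

We now verify the hypothesis of Lemma 6.1. Fix a label $\ell$ and $\eta\in(0,\frac12)$. Put $\kappa=\sup|\Delta|\ge1$ and $\varepsilon=\eta/(8\kappa)$.

*Step 1: discretizing $\Delta$.* Partition $\mathbb R^p$ into finitely many Borel sets on which $\ell$ is constant and $\Delta$ has small oscillation. Lemma 6.2 gives disjoint ranked sets $C_1,\dots,C_N$, with ranks $T_i$ and total mass at least $1-\varepsilon$, on which $\ell$ takes constant values $y_i$. Let $m_i=\mu(C_i)$ and let $v_i$ be the mean of $\Delta$ on $C_i$. We can arrange that
$$e=\Delta-\sum_iv_i\mathbf 1_{C_i}\quad\text{satisfies}\quad\int|e|\,d\mu\le\varepsilon .$$
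The matrix $M=\sum_im_iv_iv_i^\top$ then obeys $\|M-I\|\le2\kappa\varepsilon\le\frac12$. The vectors $b_i=M^{-1}v_i$ satisfy
$$|b_i|\le2\kappa,\qquad\sum_im_iv_ib_i^\top=I.\tag{2}$$

*Step 2: a compact family of predictions.* Let $\mathcal K$ be the set of $N$-tuples of probability measures on $[0,1]$. It is convex and weakly compact. For $\pi\in\mathcal K$, let $Q_i:[0,1]\to[0,1]$ be the quantile function of
$$\nu_i=(1-2\eta)\delta_{y_i}+\eta\,\mathrm{Leb}+\eta\,\pi_i .$$
Since $\nu_i\ge\eta\,\mathrm{Leb}$, the function $Q_i$ is $\eta^{-1}$-Lipschitz.

Let $f_\pi$ be the extension (F2) of the function equal to $Q_i\circ T_i$ on $C_i$. The $C_i$ are at positive distance from each other. Hence $f_\pi$ is continuous and $[0,1]$-valued, and it belongs to $\mathrm{Lip}_\alpha$ in parts 2 and 3. Its conditional law on $C_i$ is $\nu_i$, so
$$\mu(f_\pi\ne\ell)\le2\eta+\varepsilon\le3\eta.\tag{3}$$
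Weak convergence of $\pi$ implies pointwise convergence of the $Q_i$ on $(0,1)$. This convergence is uniform because of the common Lipschitz bound. Thus $\pi\mapsto f_\pi$ is continuous for the uniform norm.

*Step 3: cancelling the disparity.* Using $\ell\sharp(\Delta\mu)=0$ and $\sum_im_iv_i=-\int e\,d\mu$, we find
$$f_\pi\sharp(\Delta\mu)=\eta\sum_im_iv_i\pi_i+J_\pi,\tag{4}$$
where
$$J_\pi=f_\pi\sharp(e\mu)-(1-2\eta)\,\ell\sharp(e\mu)-\eta\Big(\int e\,d\mu\Big)\mathrm{Leb}.$$
The vector measure $J_\pi$ depends weakly continuously on $\pi$ and has total variation at most $2\varepsilon$. Its total mass is $a=-\eta\sum_im_iv_i$. Define
$$\Phi(\pi)=\Big\{\pi'\in\mathcal K:\ \eta\sum_im_iv_i\pi_i'=-J_\pi\Big\}.$$
This correspondence has convex values and a closed graph.

To see that $\Phi(\pi)$ is non-empty, choose a probability measure $\tau$ on $[0,1]$ with $|J_\pi|\le2\varepsilon\tau$, and put
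$$\pi_i'=\tau-\eta^{-1}\langle b_i,\ J_\pi-a\tau\rangle .$$
Each $\pi_i'$ has mass one. It is non-negative, because the variation of the subtracted measure is at most $8\kappa\varepsilon\eta^{-1}\tau=\tau$. By (2),
$$\eta\sum_im_iv_i\pi_i'=-a\tau-(J_\pi-a\tau)=-J_\pi .$$

By (F3), there is $\pi\in\Phi(\pi)$. By (4), the prediction $f_\pi$ achieves DP. Since $\eta$ is arbitrary, (3) and Lemma 6.1 finish the proof. ∎

### Proof of Theorem 3.3

Let $\alpha=r+(p+1)/2$. If $\alpha<p$, the claim follows from Theorem 3.2. Assume therefore that $\alpha\ge p$, so that $\alpha\ge2$ and $r\ge\frac12$.

Let $\rho$ be the density of $\mu$ and let $w=\Delta\rho$. The coordinates of $w$ are linear combinations of the group densities, so $w\in H^r_{\rm loc}$.

*Step 1: good centers.* Let $\varsigma$ be the uniform law on the unit sphere. All derivatives of its Fourier transform are $O((1+|\xi|)^{-(p-1)/2})$. Hence, for $\chi\in C_c^\infty(0,\infty)$,
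$$\big\|R\mapsto\chi(R)\hat\varsigma(R\xi)\big\|_{H^\sigma(\mathbb R)}\le C(1+|\xi|)^{\sigma-(p-1)/2}.$$
This follows by differentiation for integers $\sigma\ge0$, and by interpolation for all $\sigma\ge0$. Take $\sigma=\alpha-1$. Plancherel's theorem in the variable $c$ gives
$$\int\big\|R\mapsto\chi(R)M_Rg(c)\big\|^2_{H^{\alpha-1}}\,dc\le C\|g\|_{H^r}^2 .$$
Apply this to countably many localizations $g$ of $w$ and cutoffs $\chi$. For almost every $c$, the function $R\mapsto M_Rw(c)$ belongs to $H^{\alpha-1}_{\rm loc}(0,\infty)$.

By Sobolev embedding, $w\in L^q_{\rm loc}$ for some $q>2$. Thus, by (F4), this function also tends to $w(c)$ as $R\to0$, for almost every $c$. Call $c$ *good* if both properties hold.

*Step 2: choice of balls.* Fix a label $\ell=\sum_ky_k\mathbf 1_{E_k}$ and $\eta\in(0,\frac14)$ so small that all $y_k\in(\eta,1-\eta)$. Choose smooth $G_k:[0,1]\to[\eta,1-\eta]$ with
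$$G_k'>0,\qquad G_k(y_k-\eta)\le2\eta,\qquad G_k(y_k+\eta)\ge1-2\eta .$$
Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ depend only on the choices made so far.

Consider the finite list of integrable functions $\rho$, $\rho\mathbf 1_{E_k}$, $w\mathbf 1_{E_k}$ and $w\Delta^\top$. Take a ball $\Omega$ outside which each has $L^1$ norm at most $\varepsilon/3$. Lebesgue's differentiation theorem and Vitali's covering theorem give finitely many disjoint closed balls $B_i=B(c_i,R_i)\subset\Omega$, with good centers, such that
$$\Big\|g-\sum_ig(c_i)\mathbf 1_{B_i}\Big\|_{L^1}\le\varepsilon\quad\text{for each }g\text{ in the list},\tag{5}$$
and $|M_Rw(c_i)-w(c_i)|\le\varepsilon/|\Omega|$ for $R\le R_i$.

For $u\in[0,1]$ set $A_i(u)=\int_{B(c_i,u^{1/p}R_i)}w$. Its derivative is $|B_i|\,M_{u^{1/p}R_i}w(c_i)$ almost everywhere. Hence $A_i\in H^\alpha_{\rm loc}(0,1)\subset C^1(0,1)$, and
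$$A_i(0)=0,\qquad\big|A_i'(u)-|B_i|w(c_i)\big|\le\varepsilon|B_i|/|\Omega|.\tag{6}$$

*Step 3: balanced radii.* Let $k(i)$ be the index with $c_i\in E_{k(i)}$. For $t\in[0,1]$ and $z\in\mathbb R^D$ with $|z|\le\eta/(2\sup|\Delta|)$, define
$$F(t,z)=\sum_iA_i\big(G_{k(i)}(t)+\langle\Delta(c_i),z\rangle\big).$$
We have $\int w\mathbf 1_{E_k}=0$ and $\int w\Delta^\top=I$. So (5) and (6) give, uniformly,
$$F(t,0)=O(\varepsilon),\qquad\partial_tF=O(\varepsilon),\qquad\partial_zF=I+O(\varepsilon).$$
For small $\varepsilon$, the map $z\mapsto z-F(t,z)$ is a contraction of the ball of admissible $z$. Its fixed point $z(t)$ is $C^1$ by the implicit function theorem, and
$$F(t,z(t))=0,\qquad z'=-(\partial_zF)^{-1}\partial_tF,\qquad|z|+|z'|=O(\varepsilon).\tag{7}$$
Thus $u_i(t)=G_{k(i)}(t)+\langle\Delta(c_i),z(t)\rangle$ has a positive derivative when $\varepsilon$ is small.

By (7), $z'$ is a smooth function of $t$ and of the $A_i'\circ u_i$. The latter belong to $H^1_{\rm loc}$, because $A_i'\in H^1_{\rm loc}$ and $u_i$ is a $C^1$ diffeomorphism. Hence $u_i\in H^2_{\rm loc}$. If all $u_i\in H^\sigma_{\rm loc}$ with $\sigma\ge2$, then (F5) gives $A_i'\circ u_i\in H_{\rm loc}^{\min(\sigma,\alpha-1)}$, and so $u_i\in H_{\rm loc}^{\min(\sigma+1,\alpha)}$. After finitely many iterations, $u_i$ belongs to $H^\alpha_{\rm loc}$. So does its inverse.

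*Step 4: the prediction.* For $x\in B_i$, write $v=(|x-c_i|/R_i)^p$ and set
$$\phi(x)=\begin{cases}0&\text{if }v\le u_i(0),\\ u_i^{-1}(v)&\text{if }u_i(0)\le v\le u_i(1),\\ 1&\text{if }v\ge u_i(1).\end{cases}$$
Set $\phi=1$ outside the balls. For $t\in[0,1)$ we have $\int_{\{\phi\le t\}}w=F(t,z(t))=0$. Hence $\phi$ achieves DP.

Take a smooth $h:[0,1]\to[0,1]$, constant near each endpoint, with $|h(t)-t|\le\eta$. Then $f=h\circ\phi$ achieves DP. It belongs to $H^\alpha_{\rm loc}(\mathbb R^p)$, since locally it is either constant or an $H^\alpha$ function of the smooth coordinate $|x-c_i|$.

For small $\varepsilon$, we have $|f-y_{k(i)}|\le2\eta$ on $B_i$ outside a fraction $6\eta$ of its volume. Applying (5) to $\rho$ and the $\rho\mathbf 1_{E_k}$ gives
$$\mu(|f-\ell|>2\eta)\le6\eta+O(\varepsilon).$$
Lemma 6.1 now applies.

If the densities are $C^\infty$, Step 1 is unnecessary in any dimension. The $A_i$ are then smooth on $(0,1)$, and so are $z$ and $f$. ∎

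### Proof of Theorem 3.4

We first show that a smooth density has little effect on a narrow oscillating test placed at a regular value.

**Lemma 6.3.** *Let $p\ge2$, and let $f\in\mathrm{Lip}_p$ or $f\in H^\alpha_{\rm loc}$ with $\alpha>p$; in both cases $f$ is $C^1$. Let $I$ be a bounded open interval such that $\nabla f\ne0$ on $\overline{\mathbb B}\cap f^{-1}(\overline I)$. Put $N=p$ in the first case and $N=\lfloor\alpha\rfloor$ in the second, and fix $G\in C_c^\infty(\mathbb R)$.*

*Suppose that $\lambda\ge1$, that $G(\lambda(\cdot-t))$ is supported in $I$, and that $w\in C^\infty(\mathbb R^p)$ is supported in $\overline{\mathbb B}$. Then*
$$\Big|\int G^{(N)}(\lambda(f-t))\,w\,dx\Big|\le\begin{cases}C\big(\|w\|_\infty\lambda^{-p}+\|w\|_{C^p}\lambda^{-p-1}\big)&\text{in the first case},\\ C\|w\|_{C^N}\lambda^{-\alpha+1/2}&\text{in the second},\end{cases}$$
*where $C$ does not depend on $w$, $\lambda$ or $t$.*

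*Proof.* Choose smooth cutoffs $\chi_0,\chi_1,\chi_2$, compactly supported in $\{\nabla f\ne0\}$. Require $\chi_0=1$ on $\overline{\mathbb B}\cap f^{-1}(\overline I)$, and require each later cutoff to equal one near the support of the previous one. Replacing $w$ by $W=\chi_0w$ does not change the integral.

Put $V=\chi_2\nabla f/|\nabla f|^2$ and $LU=-\operatorname{div}(UV)$. Since $\langle V,\nabla f\rangle=1$ on $\operatorname{supp}\chi_1$, every $U\in H^1$ supported there satisfies
$$\int G^{(k)}(\lambda(f-t))\,U=\lambda^{-1}\int G^{(k-1)}(\lambda(f-t))\,LU.\tag{8}$$
The gradient does not vanish on the compact set $\operatorname{supp}\chi_1$. The part of this set where $\lambda(f-t)\in\operatorname{supp}G$ therefore has volume $O(\lambda^{-1})$.

In the first case, $V$ has $p-1$ bounded weak derivatives. By the product rule,
$$L^{p-1}W=a_0W+\sum_{1\le|\gamma|\le p-1}a_\gamma\partial^\gamma W,$$
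where $a_0$ is bounded and the other coefficients are Lipschitz. Apply (8) $p-1$ times. The term $a_0W$ contributes $O(\|w\|_\infty\lambda^{-p})$ by the volume bound. The remaining sum is Lipschitz, so (8) applies to it once more. It contributes $O(\|w\|_{C^p}\lambda^{-p-1})$.

In the second case, $V\in H^{\alpha-1}$ and $\alpha-1>p/2$. By (F5), $L$ maps $H^\sigma$ to $H^{\sigma-1}$ for $1\le\sigma\le\alpha-1$. Thus $\|L^{N-1}W\|_{H^{\alpha-N}}\le C\|w\|_{C^N}$. Consider the functional
$$U\mapsto\int G'(\lambda(f-t))\,\chi_1U.$$
It has norm $O(\lambda^{-1/2})$ on $L^2$ by the volume bound, and norm $O(\lambda^{-3/2})$ on $H^1$ by (8). By interpolation, its norm on $H^{\alpha-N}$ is $O(\lambda^{-1/2-(\alpha-N)})$. Combining this with $N-1$ applications of (8) proves the claim. ∎

*Step 1: the densities.* Start with any densities $\rho_1^0,\dots,\rho_K^0\in C^\infty(\mathbb R^p)$ which are positive exactly on $\mathbb B$, and fix $\varepsilon\in(0,1)$. We change only the first one, to
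$$\rho_1=Z^{-1}\Big(\rho_1^0+\sum_{j\ge1}u_j\Big),\qquad m_j=\int u_j,\qquad Z=1+\sum_jm_j .$$
The bumps $u_j$ are built from a non-zero smooth $\psi:\mathbb R^p\to[0,1]$ supported in $\mathbb B$. Write $c_\psi=\int\psi$.

For part 1, for each $n\in\{4,4^2,4^3,\dots\}$ choose a finite $1/n$-net of $\mathbb B\times\mathbb S^{p-1}$ whose first coordinates are distinct. Enumerate these nets one after another as $(x_j,\omega_j)$, with corresponding values $n_j$. Writing $y^\perp$ for the component of $y$ orthogonal to $\omega_j$, define the thin plates
$$u_j(x_j+y)=\varepsilon n_j^{-1/2}\,\psi\big(\lambda_j\langle y,\omega_j\rangle\omega_j+\lambda_jy^\perp/n_j\big),\qquad m_j=c_\psi\varepsilon\,n_j^{p-3/2}\lambda_j^{-p}.$$
We require $\lambda_j\ge2n_j^2$, and take the $\lambda_j$ large enough that plates from the same net are disjoint. Then $\sum_ju_j$ is continuous and bounded by $\varepsilon$.

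For part 2, take a dense sequence $(x_j)$ in $\mathbb B$ and set
$$u_j(x_j+y)=\varepsilon j^{-2}\lambda_j^{p/2-r}\psi(\lambda_jy),\qquad m_j=c_\psi\varepsilon j^{-2}\lambda_j^{-r-p/2}.$$
For $\lambda_j\ge1$ we have $\|u_j\|_{H^r}=O(j^{-2})$, so the series converges in $H^r$.

In both cases, choose the $\lambda_j$ recursively and so large that $\operatorname{supp}u_j\subset\mathbb B$, that $m_1\le\varepsilon/2$ and $m_j\le m_{j-1}/j$, and that
$$\log\lambda_j\ge j+\|\rho_1^0\|_{C^j}+2\|\rho_2^0\|_{C^j}+\sum_{i<j}\|u_i\|_{C^j}.$$
Then $Z\le1+\varepsilon$ and $\sum_{i>j}m_i\le m_j/j$. The smooth function
$$w_j=\rho_1^0-Z\rho_2^0+\sum_{i<j}u_i$$
satisfies $\|w_j\|_{C^j}\le\log\lambda_j$. In part 1 it is also bounded uniformly in $j$.

*Step 2: no non-constant fair prediction.* Suppose that $f$ has the smoothness in question, achieves DP, and is not constant on $\mathbb B$. Its critical values on $\overline{\mathbb B}$ form a compact set, which is null by (F6). Since $f(\mathbb B)$ is a non-degenerate interval, there are $x_0\in\mathbb B$ and an interval $I\ni f(x_0)$ as in Lemma 6.3.

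We select indices $j\to\infty$ with $x_j\to x_0$ such that, for a constant $A$,
$$\lambda_j|f-f(x_j)|\le A\quad\text{on }\operatorname{supp}u_j.\tag{9}$$
In part 2 any subsequence with $x_j\to x_0$ works, because $f$ is $C^1$. In part 1, choose in each net a pair within $1/n_j$ of $(x_0,\nabla f(x_0)/|\nabla f(x_0)|)$. Since $\nabla f$ is Lipschitz, on the corresponding plate we have $\nabla f=|\nabla f(x_0)|\,\omega_j+O(1/n_j)$. The plate has thickness $O(1/\lambda_j)$ in the direction $\omega_j$ and diameter $O(n_j/\lambda_j)$. This proves (9).

Choose $G\in C_c^\infty(\mathbb R)$ with $G^{(N)}=1$ on $[-A,A]$, and put $g_j=G^{(N)}(\lambda_j(f-f(x_j)))$. DP gives $\int g_j(\rho_1-\rho_2^0)=0$, while (9) gives $\int g_ju_j=m_j$. Therefore
$$m_j\le\Big|\int g_jw_j\Big|+\|G^{(N)}\|_\infty\frac{m_j}{j}.$$
For large selected $j$, the last term is at most $m_j/2$ and Lemma 6.3 applies.

In part 1 we obtain $m_j=O(\lambda_j^{-p})$. This is impossible, since $n_j^{p-3/2}\to\infty$. In part 2 we obtain
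$$\lambda_j^{\alpha-r-(p+1)/2}=O(j^2\log\lambda_j)=O(\log^3\lambda_j).$$
This is also impossible, since the exponent on the left is positive. Part 2 is proved.

*Step 3: genericity in part 1.* For each integer $n\ge1$, let $\mathcal D_n$ be the set of tuples which admit a DP prediction with $\mathrm{Lip}_p$ norm at most $n$ and oscillation at least one on $\mathbb B$. This set is closed. Indeed, the Arzelà–Ascoli theorem provides locally uniform limits of such predictions, and the norm bound, the oscillation bound and DP all pass to the limit.

By rescaling $f$, the tuples with the asserted property form exactly the complement of $\bigcup_n\mathcal D_n$, which is a $G_\delta$ set. Smooth tuples which are positive exactly on $\mathbb B$ are dense. Steps 1 and 2 produce an element of this $G_\delta$ set within $\varepsilon(1+\|\rho_1^0\|_\infty)$ of any such tuple. Hence the set is dense. ∎
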